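# A One-Path Proof of the Division Tree Theorem for Gradient Checkpoint Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient checkpointing reduces the memory needed to train a deep network by keeping a few tensors and recomputing the rest. Feng and Huang choose these tensors by searching a *division tree* of the computation graph. Their main theorem says that this tree is unique and complete. Graph theory obtains the same decomposition from triconnected components or from the structure theorem for weakly partitive families. We give a short proof that quotes no theorem. It rests on one observation: a source-to-target path that meets an independent segment meets it in a single interval, running between the segment's two ends. We also deduce that the tree search finds optimal checkpoints in $O(|V|^2|E|)$ time.

## 1. Introduction

Backpropagation needs the tensors of the forward pass, and storing them all can exhaust a GPU. Gradient checkpointing stores only selected tensors, the Gradient Checkpoints (GCs), and rebuilds the others one segment at a time.

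On a Linear Computation Graph (LCG), which is a chain, the segments are intervals. On an Arbitrary Computation Graph (ACG), Feng and Huang [1] require each one to be an Independent Segment (IS): a subgraph attached to the rest of the graph only at its source and target. They sort ISs into three types, called Linear, Branch and Complicate, and prescribe a division for each. Repeated division gives the division tree. **Their Theorem 1 states that the tree is unique and represents the whole solution space.**

The difficulty is that ISs can overlap. A Complicate IS is divided into its maximal proper ISs, and one must show that these are disjoint. In the other two types, one must identify the ISs that straddle several members of the division.

We settle both questions by looking along a path. Suppose two maximal proper ISs of a Complicate IS share an edge. On a path through that edge they appear as overlapping intervals. Their union is therefore an IS, and so it is everything. The one containing the target must miss the source. The other then contains the first edge of every path, so its own target lies on every path. This is impossible in a Complicate IS.

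## 2. Related Work

Checkpointing on chains is studied by Griewank and Walther [2], Chen et al. [3] and Hong et al. [4]. Kusumoto et al. [5] and Kumar et al. [6] treat general graphs under other recomputation models. Our model, the three types, the theorem and the design of the solver all come from [1]. Optimality always refers to that model. The proof in [1] is in supplementary material that we could not consult, so we make no line-by-line comparison with it.

The decomposition itself is much older. For undirected two-terminal networks it goes back to Trakhtenbrot [7], and it is closely tied to triconnected components [8, 9]. Vanhatalo, Völzer and Koehler [10] use those components to build the refined process structure tree of a directed graph. Polyvyanyy, Vanhatalo and Völzer [11] simplify that construction. This approach also handles cycles and gives linear-time algorithms, but it needs the theory of triconnectivity.

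The closest work is Courcelle's [12], where ISs appear as *factors of a 2-dag*. It uses weakly partitive families, in which the union, intersection and differences of overlapping members are again members. The tree then comes from a general structure theorem [13], quoted as Theorem 2.7 of [12].

Two ideas in our proof are borrowed. Showing that maximal pieces are disjoint by taking their union is familiar from Gallai's modular decomposition [14]. Paths through a region must visit its entry and exit, which is the dominance viewpoint of control-flow analysis [15].

Our contribution is a proof that needs nothing beyond these two ideas. It never takes the intersection or difference of two ISs, and it has no abstract tree to translate back to the graph. Table 1 gives the comparison.

**Table 1.** What each proof requires.

| Approach | General theorem used | Work on the graph |
|---|---|---|
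| Triconnectivity [10, 11] | uniqueness of triconnected components | relate undirected components to directed segments |
| Partitive families [12] | structure theorem for weakly partitive families | check three closure properties and identify the node types |
| This paper | none | one path lemma, applied to each type |

## 3. Overview

Section 4 fixes notation and records one fact about chains. Section 5.1 defines ISs and proves the path lemma. Section 5.2 treats the three types. Section 5.3 states and proves the theorem, then derives the solver. The solver's running time is checked in the appendix, which the main theorem does not use.

## 4. Linear Computation Graph (LCG)

A computation graph $G=(V,E)$ is a finite directed acyclic graph with at least one edge. As in [1], it has a single source (a vertex with no incoming edge) and a single target (a vertex with no outgoing edge). Vertices are tensors, with memory costs $l(v)\ge 0$. **We number the vertices topologically**, so every edge goes from a smaller vertex to a larger one.

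An LCG is a directed path. A set $V^R$ of GCs containing both ends cuts it into a family $\mathcal P$ of segments. Let $l(A)$ be the total cost of the vertices of a segment $A$ other than its two ends. The memory to be minimized is

$$\sum_{v\in V^R} l(v)+\max_{A\in\mathcal P} l(A). \tag{1}$$

Suppose two subpaths, from $a$ to $b$ and from $a'$ to $b'$, share an edge. Then $\max(a,a')<\min(b,b')$, which gives the following fact.

**Interval fact.** An end of either subpath that differs from $\min(a,a')$ and $\max(b,b')$ lies strictly inside the other subpath.

## 5. Arbitrary Computation Graph (ACG)

### 5.1. Independent Segment (IS)

We identify a subgraph with its edge set, so disjoint subgraphs may share vertices. The smallest and largest vertices of a nonempty set $A\subseteq E$ are its *source* and *target*, together called its *ends*. Its other vertices are *inner*, and $l(A)$ is their total cost.

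**Definition 1. Independent Segment.** A nonempty set $A\subseteq E$ is an IS if it contains every edge of $G$ incident with an inner vertex of $A$.

Each inner vertex of an IS has an incoming and an outgoing edge in it. So an IS is itself a computation graph, and the notion does not depend on the numbering. This is the notion of [1]. As in the algorithms there, an edge joining the two ends may be included or left out. The whole graph is an IS, and so is each single edge.

**Definition 2. Segmentation.** A segmentation of an IS is a partition $\mathcal P$ of it into ISs, called segments. Its GC set $V^R$ consists of the ends of the segments.

A segment holds all edges at its inner vertices. Hence no GC is inner in a segment, and every other vertex is inner in exactly one. The GC search problem is to minimize (1) over all segmentations of $E$.

Fix an IS $S$ from $s$ to $t$. A *route* is a directed path from $s$ to $t$ in $S$. Every edge of $S$ lies on a route, since it can be extended backward to $s$ and forward to $t$.

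**Lemma 1.** *Let $A\subseteq S$ be an IS from $a$ to $b$. A route that uses an edge of $A$ visits $a$ and $b$, and its edges in $A$ are exactly those between $a$ and $b$.*

*Proof.* Follow the route forward from that edge. The head of an edge of $A$ is either $b$ or inner in $A$. In the second case the route continues, and its next edge is again in $A$. So it stays in $A$ until it reaches $b$. Going backward, it likewise stays in $A$ until it reaches $a$. Each remaining edge has an endpoint outside $[a,b]$, so it is not in $A$. ∎

### 5.2. IS Type and Division

In this subsection $S$ has at least two edges.

**Definition 3. Linear IS.** A vertex $v$ is a *linear splitting vertex* if $S$ is the union of an IS from $s$ to $v$ and an IS from $v$ to $t$. If such a vertex exists, $S$ is Linear. Its division consists of the consecutive ISs obtained by cutting at all these vertices.

Let $s=c_0<c_1<\dots<c_k=t$ be the vertices that lie on every route. For $i<j$, the *run* $S_{ij}$ is the set of edges of $S$ with both endpoints in $[c_i,c_j]$. Write $S_j=S_{j-1,j}$.

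**Lemma 2.** *The linear splitting vertices are $c_1,\dots,c_{k-1}$. Each run $S_{ij}$ is an IS and is the disjoint union of $S_{i+1},\dots,S_j$. Every IS in $S$ is a run or lies in some $S_j$.*

*Proof.* No edge $xy$ of $S$ has $x<c_i<y$, because a route through it would miss $c_i$. So $S_{ij}$ contains all edges at its inner vertices, and each of its edges lies in exactly one of $S_{i+1},\dots,S_j$. In particular, $S=S_{0i}\cup S_{ik}$ splits at $c_i$ for $0<i<k$. Conversely, a splitting vertex lies on every route by Lemma 1.

Let $A\subseteq S$ be an IS from $a$ to $b$ that lies in no $S_j$. Then $a<c_h<b$ for some $h$. Lemma 1, applied to one route meeting $A$, shows that $c_h$ is inner in $A$. Hence *every* route uses an edge of $A$. By Lemma 1 again, every route visits $a$ and $b$ and stays in $A$ between them. So $A$ is a run. ∎

The only division of a Linear IS is therefore $\{S_1,\dots,S_k\}$.

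**Definition 4. Branch IS.** The IS $S$ is a Branch IS if it is not Linear and can be partitioned into two or more ISs from $s$ to $t$. A division is such a partition whose members cannot be partitioned further in this way.

Consider the smallest equivalence relation on the edges of $S$ in which edges sharing an inner vertex of $S$ are equivalent. Call its classes *branches*.

**Lemma 3.** *The ISs in $S$ from $s$ to $t$ are exactly the nonempty unions of branches. Every other IS in $S$ lies in one branch.*

*Proof.* A route stays in one branch, so every branch has ends $s$ and $t$. The first claim now restates Definition 1. Any other IS has an end $v$ that is inner in $S$. By Lemma 1, each of its edges lies on a route through $v$, and hence in the branch containing the edges at $v$. ∎

The only division of a Branch IS is therefore its set of branches.

**Definition 5. Complicate IS.** The IS $S$ is Complicate if it is neither Linear nor Branch. A division is a family covering $S$ whose members are maximal among the proper ISs $A\subsetneq S$.

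For example, the graph with edges $sx,sy,xy,xt,yt$ is Complicate, and it divides into its five edges.

**Lemma 4.** *The maximal proper ISs of a Complicate IS partition it.*

*Proof.* By Lemmas 2 and 3:

- (i) only $s$ and $t$ lie on every route;
- (ii) no proper IS has both $s$ and $t$ as vertices.

Single edges are proper ISs, so the maximal ones cover $S$. Suppose two distinct maximal ones, $A$ and $B$, share an edge. Take a route through that edge. By Lemma 1, each of $A$ and $B$ meets it in the subpath between its own ends. By the interval fact, every inner vertex of $A\cup B$ is inner in $A$ or in $B$. So $A\cup B$ is an IS, and maximality gives $A\cup B=S$.

Say $t$ is a vertex of $B$. By (ii), $s$ is not, so every route begins with an edge of $A$. By Lemma 1, every route visits the target of $A$. By (i), that target is $t$. Thus $A$ runs from $s$ to $t$, contradicting (ii). ∎

A cover cannot omit any member of a partition. The only division of a Complicate IS is therefore the family of all its maximal proper ISs.

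### 5.3. Division Tree and ACG Solver

A *division tree* has root $E$. The children of a node with at least two edges are the members of a division of that node. Single edges are leaves.

A *connecting vertex* of a node is inner in that node but in none of its children. Each tensor other than the two ends of $G$ is a connecting vertex of exactly one node, the lowest in which it is inner. To draw tensors as leaves, as in [1], attach each one to that node.

The tree *displays* three kinds of sets:

- its nodes;
- unions of one or more consecutive children of a Linear node;
- unions of one or more children of a Branch node.

**Theorem 1** (Feng and Huang [1]). *For every computation graph $G$:*

1. **Uniqueness.** *There is exactly one division tree, and each non-leaf node is partitioned by its children.*
2. **Completeness.** *The displayed sets are exactly the ISs of $G$. Hence the segmentations of $E$ are exactly its partitions into displayed sets, and minimizing (1) over the tree is the same problem as minimizing it over $G$.*

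*Proof.* An IS with at least two edges has exactly one type. By Lemmas 2–4 it has exactly one division, which partitions it into smaller ISs. Induction on the number of edges gives uniqueness.

Every displayed set is an IS, by construction and Lemmas 2 and 3. Conversely, let $A$ be an IS, and let $S$ be the lowest node containing it. If $A=S$, it is displayed. Otherwise $S$ is not a leaf. Nor is $S$ Complicate, since $A$ would then lie in a maximal proper IS, which is a child. So $S$ is Linear or Branch, and Lemma 2 or Lemma 3 shows that $A$ is displayed. ∎

We now confirm that the recursive search attains the optimum. Fix a bound $C\ge0$, and call a segmentation *admissible* if each segment costs at most $C$. The partition into single edges is always admissible. For a node $S$, let $f_C(S)$ be the least total cost of the GCs inner in $S$, over all admissible segmentations of $S$.

If $l(S)\le C$, then $f_C(S)=0$. This includes the leaves. Otherwise there are two cases.

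**Case (1): Branch or Complicate node.** A segment that is a union of branches can be replaced by those branches. This keeps the GCs and does not raise the largest segment cost. In a Complicate node every segment is proper, because $l(S)>C$. So in both types we may assume that each segment lies in a child. The children are then segmented independently, and all connecting vertices are GCs. Thus

$$f_C(S)=\sum_{v\text{ connecting in }S}l(v)+\sum_{T\text{ child of }S}f_C(T). \tag{2}$$

**Case (2): Linear node.** Let $g_j$ be the least total cost of the GCs other than $c_0$ in an admissible segmentation of $S_{0j}$, and put $g_0=0$. By Lemma 2, such a segmentation has one of two forms. Either it splits into segmentations of $S_{0,j-1}$ and $S_j$, or it consists of a run $S_{ij}$ and a segmentation of $S_{0i}$. Here $S_{00}$ is empty. Thus

$$g_j=l(c_j)+\min\Big\{g_{j-1}+f_C(S_j),\ \min_{i<j:\ l(S_{ij})\le C}g_i\Big\},\qquad f_C(S)=g_k-l(c_k), \tag{3}$$

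where an empty minimum is $+\infty$. This is the shortest-path step of [1], written as a recurrence.

> **Algorithm 1. ACG solver, following [1]**
>
> 1. Build the division tree.
> 2. List the costs of all nodes and of all runs in Linear nodes.
> 3. For each listed $C$, compute $f_C$ from the leaves upward.
> 4. Choose $C$ minimizing $C+f_C(E)$, and trace back its segmentation.

**Theorem 2.** *Algorithm 1 returns a segmentation minimizing (1). On a graph without parallel edges, it can be implemented in $O(|V|^2|E|)$ time.*

*Proof.* Let $w$ be the total cost of the two ends of $G$. The segmentation computed for $C$ uses memory at most $w+f_C(E)+C$.

Take an optimal segmentation, and split each union of children of a Branch node into those children. It remains optimal. By Theorem 1, every segment is now a node or a run, so its largest segment cost $C^*$ is listed. Its memory is at least $w+f_{C^*}(E)+C^*$. The algorithm's choice is therefore optimal. The time bound is proved in the appendix. ∎

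## 6. Conclusion

Along any route that meets it, an independent segment is an interval. This fact gives both uniqueness and completeness of the division tree for every computation graph, without triconnectivity or partitive families. Optimality of the checkpoint search then follows from two recurrences.

## References

[1] J. Feng and D. Huang. Optimal gradient checkpoint search for arbitrary computation graphs. *CVPR*, 11433–11442, 2021. arXiv:1808.00079.

[2] A. Griewank and A. Walther. Algorithm 799: revolve. *ACM Trans. Math. Software* 26, 2000.

[3] T. Chen, B. Xu, C. Zhang and C. Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.

[4] D.-Y. Hong, T.-H. Tsai, N. Wang, P. Liu and J.-J. Wu. GPU memory usage optimization for backward propagation in deep network training. arXiv:2502.12499, 2025.

[5] M. Kusumoto, T. Inoue, G. Watanabe, T. Akiba and M. Koyama. A graph theoretic framework of recomputation algorithms for memory-efficient backpropagation. *NeurIPS*, 2019.

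[6] R. Kumar, M. Purohit, Z. Svitkina, E. Vee and J. R. Wang. Efficient rematerialization for deep networks. *NeurIPS*, 2019.

[7] B. A. Trakhtenbrot. On the theory of non-repeating contact schemes (in Russian). *Trudy Mat. Inst. Steklov.* 51, 1958.

[8] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[9] J. E. Hopcroft and R. E. Tarjan. Dividing a graph into triconnected components. *SIAM J. Comput.* 2, 1973.

[10] J. Vanhatalo, H. Völzer and J. Koehler. The refined process structure tree. *Business Process Management*, 2008.

[11] A. Polyvyanyy, J. Vanhatalo and H. Völzer. Simplified computation and generalization of the refined process structure tree. IBM Research Report RZ 3745, revised 2010.

[12] B. Courcelle. The monadic second-order logic of graphs XVI: Canonical graph decompositions. *Logical Methods in Computer Science* 2, 2006. arXiv:cs/0510066.

[13] M. Chein, M. Habib and M. C. Maurer. Partitive hypergraphs. *Discrete Math.* 37, 1981.

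[14] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[15] R. Johnson, D. Pearson and K. Pingali. The program structure tree: Computing control regions in linear time. *PLDI*, 1994.

## Appendix. Running Time

We count each arithmetic operation or comparison as one step. We have $|V|-1\le|E|\le|V|^2$. The tree has $|E|$ leaves and each other node has at least two children, so it has $O(|E|)$ nodes.

**Preprocessing.** For each pair $a<b$, use a graph search to group the edges of $G$ into the classes generated by sharing a vertex other than $a$ and $b$. Let $M_{ab}$ be the union of the classes whose ends are $a$ and $b$. If nonempty, it is an IS. It contains every IS from $a$ to $b$, because the branches of such an IS are among these classes. Computing all $M_{ab}$ and sorting them by size takes $O(|V|^2|E|)$ time.

**Building the tree.** Let $S$ be a node from $s$ to $t$. Its vertices $c_i$ are those that no edge of $S$ jumps over, and one sweep finds them. One graph search finds its branches. This determines the type, and also the division unless $S$ is Complicate.

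Suppose $S$ is Complicate. Consider the nonempty sets $M_{ab}$ where $a,b$ are vertices of $S$ and $(a,b)\ne(s,t)$. One of $a,b$ is inner in $S$. Apply Lemma 1 in the whole graph. A route through an edge $e\in M_{ab}$ visits that inner vertex, so it meets $S$. It therefore stays in $S$ between $s$ and $t$, which gives $e\in S$. Hence $M_{ab}\subsetneq S$.

Each of these sets thus lies in a child, and by maximality each child is one of them. Scan them in decreasing size. Test one edge of each set, and accept the set if no previously accepted set contains that edge. By Lemma 4, exactly the children are accepted. Every node is processed in $O(|V|^2)$ time, so the tree takes $O(|V|^2|E|)$ time.

**Number of bounds.** A Linear node with $k\ge2$ children has $k-1$ connecting vertices and at most $3(k-1)^2$ runs. No vertex is connecting in two nodes. There are therefore $O(|V|^2)$ runs, and $O(|V|^2)$ listed bounds. Prefix sums give the cost of any run in constant time.

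**Time per bound.** Equation (2) takes time linear in the number of children. In (3), the allowed indices $i$ form a window whose ends never move left as $j$ grows. Its minimum is maintained by the standard double-ended queue:

1. Remove from the back all indices whose value is at least $g_{j-1}$, and append $j-1$.
2. Remove from the front all indices $i$ with $l(S_{ij})>C$.
3. Read the minimum at the front, or take $+\infty$ if the queue is empty.

Each index enters and leaves at most once, so (3) also takes time linear in the number of children. One bound thus costs $O(|E|)$ time, and all bounds together cost $O(|V|^2|E|)$. This is within the bound $O(|V|^2|E|+|V|^3\log|V|)$ stated in [1]. ∎
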